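# Variable selection from the margins of a finite mixture regression model

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum Hellinger distance selector of Tang and Karunamuni (2018) never uses which response belongs to which covariate vector. We ask what procedures of this kind can learn when the marginal law of the response does not identify the model, as happens with exchangeable covariates. For normal mixtures of regressions at a fixed noise level, we give an exact answer. Call a component visible if its posterior weight, as a function of the response, has infinite integral over the non-Gaussian tails of the response. Two parameter values can be told apart consistently if and only if their marginal densities or their visible components differ. With independent, identically distributed covariates, consistent selection is therefore possible exactly when every active covariate enters a visible component. A robust Hellinger-type estimator finds these covariates, also in growing dimension. The number of candidates that can be screened is polynomial in the sample size $n$ for Laplace covariates, and its logarithm is of order $n^{1/(\nu+1)}$ for Student $t_\nu$ covariates.

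**Keywords** Finite mixture regression models · Variable selection · Minimum-distance methods · Broken sample · Contiguity

## 1 Introduction

We study how much of a finite mixture regression (FMR) model can be learned without pairing the responses with their covariates. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has law $\eta$ and $Y$ has conditional density

$$f_\theta(y|x)=\sum_{j=1}^J\alpha_jg_j(y|x),\qquad g_j(y|x)=\varphi_{\gamma_j}(y-z_j(x)),\qquad z_j(x)=\beta_{j0}+x^T\beta_j. \tag{1}$$

Here $\varphi_\gamma$ is the $N(0,\gamma^2)$ density, the weights $\alpha_j$ are positive, and the pairs $(z_j,\gamma_j)$ are distinct. Write $Z_j=z_j(X)$ and $f_j(y)=Eg_j(y|X)$, so that $f=\sum_j\alpha_jf_j$ is the marginal density of $Y$.

Tang and Karunamuni (2018) select variables by minimizing a penalized Hellinger distance between a kernel density estimate of the responses and

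$$f_{\theta,n}(y)=\frac1n\sum_{i=1}^nf_\theta(y|X_i). \tag{2}$$

Their estimator is thus a function of the *unpaired data*, by which we mean $X_1,\dots,X_n$ and the multiset $\mathcal Y=\{Y_1,\dots,Y_n\}$. Let $P_{\theta,n}$ denote the law of these data.

Their theory assumes that $f$ identifies $\theta$. This fails for exchangeable covariates and for centered normal covariates, and hence for both designs in their simulations. However, (2) is computed from the same units as the responses, and its random fluctuations differ from one covariate to another. Can these fluctuations select the variables when $f$ cannot?

Two lines of work bear on this question. In unlinked regression only the marginal laws are used, and i.i.d. covariates allow identification at best up to a permutation; see Azadkia and Balabdaoui (2024) and Balabdaoui et al. (2025). In the broken sample problem of DeGroot et al. (1971), the two samples come from the same units. Bai and Hsing (2005) and Jiao et al. (2025) showed that a fixed joint law can then be distinguished from *independence* exactly when its $\chi^2$-information is infinite or its maximal correlation is one. For a single regression with normal covariates, Gong et al. (2026) obtained detection and estimation thresholds, including a detection threshold under sparsity. In their setting the noise must tend to zero.

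These results do not compare two *dependent* laws that both have infinite $\chi^2$-information, which is the situation in variable selection with heavy-tailed covariates. In this paper we settle that comparison for model (1). The main finding is that components mask one another. A component that would be identified if it stood alone can become indistinguishable from pure noise when a steeper component is present. The criterion involves only the posterior weights

$$\alpha_j(y)=\alpha_jf_j(y)/f(y), \tag{3}$$

whose empirical versions drive the algorithm of Tang and Karunamuni (2018, Sect. 4).

Section 2 states the criterion. Section 3 gives a robust selector and bounds the number of covariates that can be screened. Examples and concluding remarks follow in Sects. 4 and 5. The conditions and proofs are in the Appendix.

## 2 Visible components and variable selection

Our main condition, (C1), says that the density of $X$ lives on a product of intervals and changes by a bounded factor over unit distances. It covers uniform, exponential, Laplace, Pareto and multivariate $t$ covariates, and it does not require independence. Condition (C2) says that $X$ is normal. Condition (C3) is (C1) with i.i.d. coordinates.

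Under (C1), let $\mathcal H$ be the union of $[0,\infty)$, if some $Z_j$ is unbounded above, and $(-\infty,0]$, if some $Z_j$ is unbounded below. Under (C2), let $\mathcal H=\emptyset$. In both cases $\mathcal H$ consists of the half-lines on which $f$ is not sub-Gaussian; see Lemma 1. We call component $j$ *visible* if

$$\int_{\mathcal H}\alpha_j(y)\,dy=\infty. \tag{4}$$

The *visible part* of $\theta$ is the set of triples $(\alpha_j,z_j,\gamma_j)$ with $j$ visible.

**Theorem 1** *Assume (C1) or (C2), and let $\theta,\theta'$ be fixed parameter values, possibly of different orders.*

(i) *If their marginal densities or their visible parts differ, then there is a test of $\theta$ against $\theta'$, based on the unpaired data, whose two error probabilities tend to zero.*

(ii) *Otherwise there is no such test, even along a subsequence. More precisely, let $P_n^\circ$ be the law of the unpaired data when $g_j(y|x)$ is replaced by $f_j(y)$ for every invisible $j$. Then $P_n^\circ$ is the same for $\theta$ and $\theta'$, and it is contiguous to both $P_{\theta,n}$ and $P_{\theta',n}$.*

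Let $\mathcal S_j=\{k\ge1:\beta_{jk}\ne0\}$, and let $\mathcal S(\theta)=\bigcup_j\mathcal S_j$ be the set of active covariates. A *relabeling* of $\theta$ is a parameter value obtained by permuting the $p$ covariates.

**Corollary 1** *Assume (C3). Fix $p$ and $\theta$, with at least one inactive covariate. There is an unpaired estimator of the active set that is consistent under every relabeling of $\theta$ if and only if each active covariate belongs to $\mathcal S_j$ for some visible $j$.*

For necessity, exchange an inactive covariate with one that occurs only in invisible components, and apply Theorem 1(ii). Sufficiency follows from Theorem 2 below, with $\Theta_n$ the set of relabelings.

*Remark 1* The following heuristic explains (4). The number of responses in a unit interval at $y\in\mathcal H$ has variance of order $nf(y)$. The covariates of component $j$ explain a part of order $n\alpha_jf_j(y)$. The interval therefore carries information of order $\alpha_j(y)$, however large $n$ is. More data help only by populating more intervals.

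*Remark 2* With bounded or normal covariates no component is visible. Hence no unpaired procedure selects consistently at all parameter values in either simulation design of Tang and Karunamuni (2018). This does not contradict their theorems, which assume that the marginal model is identifiable. Most of their simulations start the iteration from a least-absolute-deviation fit, which does use the pairs.

## 3 Robustness properties and growing dimension

To avoid kernel estimation in the sparse tails, we apply the $\rho$-estimator of Baraud and Birgé (2018) to the random family (2). Let $\Theta_n$ be a finite nonrandom set of parameter values, and define

$$T(\theta,\theta')=\sum_{i=1}^n\frac{f_{\theta',n}^{1/2}(Y_i)-f_{\theta,n}^{1/2}(Y_i)}{f_{\theta',n}^{1/2}(Y_i)+f_{\theta,n}^{1/2}(Y_i)},\qquad \hat\theta\in\arg\min_{\theta\in\Theta_n}\max_{\theta'\in\Theta_n}T(\theta,\theta'). \tag{5}$$

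This estimator is unpaired and does not use $\eta$. Write $h^2(g,g')=\frac12\int(\sqrt g-\sqrt{g'})^2$ and $w_n(y)=\min\{1,nf(y)\}$, and set

$$\ell_j(n)=\int_{\mathcal H}\alpha_j(y)w_n(y)\,dy,\qquad \ell^+(n)=1+\int_{\mathcal H}w_n(y)\log\frac{e}{w_n(y)}\,dy .$$

Component $j$ is visible exactly when $\ell_j(n)\to\infty$.

In the next two theorems $p$ may depend on $n$ in any way. The true value $\theta_0$ has $s$ active covariates. Its nonzero entries and the common law of the covariates are fixed, and the constants depend only on them.

**Theorem 2** *Assume (C3), and let $j$ be a visible component of $\theta_0$. Suppose that up to $n_1$ responses are replaced by arbitrary values, and put*

$$a_n=n\min_{\theta\in\Theta_n}Eh^2\big(f_\theta(\cdot|X),f_{\theta_0}(\cdot|X)\big).$$

*There is $c>0$ such that, for all large $n$, if $\log|\Theta_n|+a_n+n_1\le c\,\ell_j(n)$, then*

$$P\{\mathcal S_j\subset\mathcal S(\hat\theta)\}\ge1-e^{-c\ell_j(n)} .$$

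*Remark 3* If $\Theta_n$ is the set of relabelings of $\theta_0$, then $a_n=0$ and $\log|\Theta_n|\le s\log p$.

If the parameter values are unknown, suppose that they lie in a known compact set, with variances bounded below, and that the covariates have a moment of some order $a\in(0,1]$. Take a grid of mesh $n^{-1/a}$ among the models of order $J$ with at most $s$ active covariates. Bounding $h^2$ by total variation gives $a_n=O(1)$, while $\log|\Theta_n|=O(\log(np))$. So $P\{\mathcal S(\hat\theta)=\mathcal S(\theta_0)\}\to1$ whenever every active covariate enters a component with $\log(np)+n_1=o(\ell_j(n))$.

**Theorem 3** *Assume (C3) and $p>s$, and let the true parameter be a uniformly random relabeling of $\theta_0$. Any unpaired procedure that selects at most $s$ covariates includes a specified active covariate with probability at most $C\ell^+(n)/\log(p/s)$.*

## 4 Examples

Let the covariates be i.i.d. with density $\pi$. Put $b_j=\max_{k\ge1}|\beta_{jk}|$ and assume $b=\max_jb_j>0$. Let $r_j$ be the number of $k\ge1$ with $|\beta_{jk}|=b_j$, and let $r=\max\{r_j:b_j=b\}$.

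In each row of Table 1 we have $\alpha_j(y)\asymp|y|^{-\kappa_j}$ for $|y|\ge1$, where $\kappa_j=\infty$ stands for decay faster than any power. A component with $b_j=0$ has $\kappa_j=\infty$. Thus $j$ is visible if and only if $\kappa_j\le1$. The last column gives the size of the largest solution $y_n$ of $nf(y)=1$.

**Table 1** Visible components for three covariate laws

| Covariate law | $\kappa_j$ | Visible if and only if | $y_n$ |
|---|---|---|---|
| Laplace or logistic | $r-r_j$ if $b_j=b$, otherwise $\infty$ | $b_j=b$ and $r_j\ge r-1$ | $\asymp\log n$ |
| Johnson $S_U$: $\sinh N(0,\sigma^2)$ | $\sigma^{-2}\log(b/b_j)$ | $b_j\ge e^{-\sigma^2}b$ | $e^{(\sigma+o(1))\sqrt{2\log n}}$ |
| Student $t_\nu$ | $0$ | $b_j>0$ | $\asymp n^{1/(\nu+1)}$ |

For the first row, $\pi(x)\asymp e^{-|x|}$. The $r_j$ steepest terms of $Z_j$ have a sum with density of order $(1+|y|)^{r_j-1}e^{-|y|/b_j}$. The remaining terms and the noise have an exponential moment of order greater than $1/b_j$, so $f_j$ has the same order.

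For the other rows, let $|u|\le|y-u|$. Then $\pi(y-u)/\pi(y)$ is at most $C$ for Student's law. It is at most $C(1+|u|)^C$ for Johnson's law, which has all moments. Hence $\pi*\pi\le C\pi$ in both cases, and $f_j(y)\asymp\pi(y/b_j)$. The values of $\kappa_j$ follow.

In all three rows, $f(ty)\le Ct^{-1-\epsilon}f(y)$ for $t,y\ge1$ and some $\epsilon>0$. Therefore, for visible $j$,

$$\ell_j(n)\asymp\int_1^{y_n}y^{-\kappa_j}\,dy,\qquad \ell^+(n)\asymp y_n .$$

For components with $\kappa_j=0$, Theorems 2 and 3 match: among relabelings, their covariates can be found when $\log p\le cy_n$, and cannot be found when $\log p/y_n\to\infty$. With Student covariates, the whole active set can be recovered when $\log p=o(n^{1/(\nu+1)})$, even with unknown coefficients.

As an illustration, take the coefficients $\beta_1=(1.2,0,0,0.8,0)^T$ and $\beta_2=(2.5,1,0,0,2)^T$ used by Tang and Karunamuni (2018). The following hold for all weights and noise levels.

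- With uniform covariates, no two relabelings can be told apart consistently.
- With Laplace covariates, covariates 1, 2 and 5 can be found, but covariate 4 cannot be told from the inactive covariate 3. This remains true if its coefficient is raised from $0.8$ to $2.4$.
- With Johnson covariates, the active set can be selected if and only if $\sigma^2\ge\log(2.5/1.2)\approx0.734$.

Finally, let $X$ be centered multivariate $t$ with scatter matrix $\Sigma$. Then $f$ depends on $\beta_j$ only through $\beta_j^T\Sigma\beta_j$, as in the normal case. Yet every component with $\beta_j\ne0$ is visible, and the others form a finite normal mixture that is then determined by $f$. So the unpaired data distinguish any two different models.

## 5 Concluding remarks

At a fixed noise level, the unpaired data identify the marginal density and the visible components of a normal FMR model, and nothing else.

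Some questions remain open. Theorem 1 concerns fixed pairs of parameter values. When $\ell_j(n)=O(\log n)$, our selection guarantee needs a short candidate list, such as the relabelings of a known $\theta_0$. Theorem 3 is shown to be of the right order only for $\kappa_j=0$, and we have not found sharp constants. The estimator (5) requires an exhaustive search, and we have not proved that the original kernel criterion attains the same guarantees.

## Appendix

The following conditions are used.

(C1) $X$ has a density $\pi$ that is positive on a product $\mathcal X$ of intervals, bounded or not, and zero elsewhere. For some $C$, we have $\pi(x)\le C\pi(x')$ whenever $x,x'\in\mathcal X$ and $\|x-x'\|_\infty\le1$.

(C2) $X$ is multivariate normal.

(C3) The coordinates of $X$ are i.i.d., and their common law satisfies (C1).

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Put $m_j(y)=P(|Z_j-y|\le1)$.

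**Lemma 1** *Assume (C1). Outside $\mathcal H$ we have $f(y)\le Ce^{-cy^2}$. For $y\in\mathcal H$:*

(a) $cm_j(y)\le f_j(y)\le E[g_j(y|X)(1+|y-Z_j|)^3]\le Cm_j(y)+Ce^{-cy^2}$;

(b) *$f(y)\ge ce^{-C|y|}$, and $f(y')\asymp f(y)$ for $|y'-y|\le3$;*

(c) *if $j$ is invisible, then $\alpha_j(y)\to0$ as $|y|\to\infty$.*

*Proof* By symmetry, take $y\ge0$. If $Z_j$ is bounded above, all the quantities in (a) are $O(e^{-cy^2})$.

Suppose that $Z_j$ is unbounded above, and let $0\le t\le1$. Moving a suitable coordinate toward an infinite end of its interval raises $z_j$ by $t$. Conversely, if $z_j(x)$ is large, then some $\beta_{jk}x_k$ is large, and $x_k$ can be moved within its interval so as to lower $z_j$ by $t$. These translations change $\pi$ by bounded factors. So there is $y_0$ with $m_j(y+t)\asymp m_j(y)>0$ for $y\ge y_0$. Hence

$$m_j(y')\le Ce^{C|y-y'|}m_j(y),\qquad y,y'\ge y_0 .$$

The first two inequalities of (a) are immediate. Splitting the range of $Z_j$ into unit intervals gives the third. It also gives $f_j(y)\asymp m_j(y)\ge ce^{-Cy}$ for $y\ge y_0$.

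These components dominate those that are bounded above, and $f$ is positive and continuous, so (b) follows. Finally, for large $y$, either $\alpha_j(y)=O(e^{-cy^2})$ or $\alpha_j$ changes by a bounded factor over unit distances. Integrability therefore implies (c). □

In particular, $\mathcal H$ is determined by $f$. Whether a pair $(z_j,\gamma_j)$ is visible depends only on that pair and on $f$.

**Lemma 2** *Assume (C1). Let $\delta(y|x)=\sum_lc_l\varphi_{\gamma_l}(y-z_l(x))$ be a finite real combination with distinct pairs $(z_l,\gamma_l)$ and affine $z_l$. Suppose that component $j$ of $\theta$ occurs in it with $c_j\ne0$. Then*

$$\int\frac{nE\delta(y|X)^2}{1+nf(y)}\,dy\ge c\ell_j(n)-C .$$

*Proof* Partition $\mathcal X$ into congruent boxes with sides at most one, on each of which $z_j$ varies by at most one. If $l\ne j$ and $\gamma_l=\gamma_j$, then $z_l-z_j$ is a nonzero affine function. For a small $\rho>0$, all these differences have modulus at least $\rho$ on half the volume of every box. By (C1), this part carries a fixed fraction of the probability of the box.

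For $x$ in this part,

$$\int_{|y'-z_j(x)|\le1}\delta(y'|x)^2\,dy'\ge c .$$

Indeed, the integral is a continuous function of the offsets $z_l(x)-z_j(x)$, which range over a compact subset of a power of $[-\infty,\infty]$. It never vanishes there, because distinct normal densities are analytic and linearly independent.

Summing over the boxes that meet $\{|z_j-y|\le1\}$ gives $\int_{y-3}^{y+3}E\delta(y'|X)^2dy'\ge cm_j(y)$. Multiply by $n/(1+nf(y))$, which lies between $w_n/(2f)$ and $1/f$, and integrate over $\mathcal H$. Lemma 1(a) and (b) give the result. □

**Lemma 3** *Let $(F_i,F_i')$ be i.i.d. pairs of random densities bounded by $M\ge1$, with $EF_i=EF_i'=f$. Let $\bar F,\bar F'$ be their averages over $i\le n$, and let $\Delta_n=\int nE(F_1-F_1')^2/(1+nf)$. Then, with $c$ depending only on $M$,*

$$P\{nh^2(\bar F,\bar F')\le c\Delta_n\}\le e^{-c\Delta_n}.$$

*Proof* Put $\delta_i=(F_i-F_i')/(2M)$ and $b_i=(F_i+F_i')/(2M)$. Then $|\delta_i|\le b_i\le1$ and $\int b_i\le2$. With $D=\sum\delta_i$ and $B=\sum b_i$, let

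$$U=\int\frac{D^2}{1+B},\qquad W=\int\frac{\sum_i\delta_i^2}{1+B}.$$

We have $nh^2(\bar F,\bar F')\ge U/2$. A superscript $(i)$ will mean that the $i$th pair is omitted. Note that $1+B^{(i)}\ge B$.

Since $E\delta_i=0$, at each $y$ we have $ED^2=nE\delta_1^2$ and $E[D^2(1+B)]\le nE\delta_1^2(2+nEb_1)$. The Cauchy–Schwarz inequality gives $EU\ge c\Delta_n$. Also,

$$nEb_1\,E\frac1{1+B^{(1)}}=E\sum_i\frac{b_i}{1+B^{(i)}}\le1,$$

so $EW\le C\Delta_n\le C\,EU$.

Let $\omega_i=\int\delta_i^2/(1+B)$ and $\rho_i=\int b_i|D|/(1+B)$. Both are at most 2. Moreover $\sum\omega_i=W$, and $\sum\rho_i^2\le2U$ by Cauchy–Schwarz. Direct subtraction gives

$$W-W^{(i)}=\omega_i-\int\frac{b_i\sum_{l\ne i}\delta_l^2}{(1+B)(1+B^{(i)})},$$

$$U-U^{(i)}=\int\frac{2D\delta_i-\delta_i^2}{1+B}-\int\frac{b_i(D-\delta_i)^2}{(1+B)(1+B^{(i)})}.$$

The integrals in the first display are at most 2 and sum to at most $W$. The second display is at most $4\rho_i+3\omega_i\le14$ in modulus. Thus

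$$\sum_i(W-W^{(i)})^2\le4W,\qquad \sum_i(U-U^{(i)})^2\le64(U+W).$$

Write $\operatorname{Ent}V=E[V\log V]-EV\log EV$. Theorem 6.6 of Boucheron et al. (2013), with $e^x-1-x\le x^2$ for $|x|\le1$, gives the following. If $Z$ is a function of independent variables, $Z^{(i)}$ does not depend on the $i$th, and $|\lambda(Z-Z^{(i)})|\le1$, then

$$\operatorname{Ent}e^{\lambda Z}\le\lambda^2E\Big[e^{\lambda Z}\sum_i(Z-Z^{(i)})^2\Big].$$

For $G(\lambda)=\log Ee^{\lambda W}$ and $0<\lambda\le1/8$, this yields $(G/\lambda)'\le4G'$. Hence $G(1/8)\le EW/4$.

Now let $-1/32\le\lambda<0$. Then $E[Ue^{\lambda U}]\le EU\,Ee^{\lambda U}$, and the variational formula for entropy gives

$$E[We^{\lambda U}]\le8\operatorname{Ent}e^{\lambda U}+2EW\,Ee^{\lambda U}.$$

It follows that $\operatorname{Ent}e^{\lambda U}\le128\lambda^2(EU+2EW)Ee^{\lambda U}$. Integrating in $\lambda$ gives $\log Ee^{\lambda(U-EU)}\le C\lambda^2EU$. Chernoff's bound now gives $P(U\le EU/2)\le e^{-cEU}$. □

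**Lemma 4** *Let $d(\theta)=nh^2(f_{\theta,n},f_{\theta_0,n})$. For any design and any $x>0$, with probability at least $1-2e^{-x}$,*

$$d(\hat\theta)\le C(\log|\Theta_n|+a_n+n_1+x).$$

*Proof* For densities $q_0,q,q'$ and $\psi=(\sqrt{q'}-\sqrt q)/(\sqrt{q'}+\sqrt q)$, Proposition 3 of Baraud and Birgé (2018) states that

$$\int\psi q_0\le4h^2(q_0,q)-\tfrac38h^2(q_0,q'),\qquad \int\psi^2q_0\le3\sqrt2\,\{h^2(q_0,q)+h^2(q_0,q')\}.$$

Let $\theta^*$ attain $a_n$. Given the covariates, the uncontaminated responses are independent with average density $q_0=f_{\theta_0,n}$. The two inequalities therefore bound the conditional mean and variance of $T(\theta^*,\theta)$. Contamination changes $T$ by at most $2n_1$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,

$$T(\theta^*,\theta)\le K-d(\theta)/4\quad\text{for all }\theta\in\Theta_n,\qquad K=C\{d(\theta^*)+\log|\Theta_n|+n_1+x\}.$$

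By antisymmetry and (5), $d(\hat\theta)/4-K\le T(\hat\theta,\theta^*)\le\max_\theta T(\theta^*,\theta)\le K$.

By convexity of $h^2$, $d(\theta^*)$ is at most a sum of independent $[0,1]$-valued variables with total mean $a_n$. So $d(\theta^*)\le2a_n+x$ with probability at least $1-e^{-x}$. □

*Proof of Theorem 1(i)* If the marginal densities differ, use the law of large numbers. Otherwise some visible pair has a nonzero coefficient in $f_\theta(y|x)-f_{\theta'}(y|x)$. Lemmas 2 and 3 show that $nh^2(f_{\theta,n},f_{\theta',n})\to\infty$ in probability. By Lemma 4 with $\Theta_n=\{\theta,\theta'\}$, the estimator (5) equals the true value with probability tending to one. □

*Proof of Theorem 2* Fix $k\in\mathcal S_j$. Replace column $k$ of the design by an independent copy, and let $X_i'$ and $f'_{\theta_0,n}$ be the resulting covariates and density (2).

In $f_{\theta_0}(y|X)-f_{\theta_0}(y|X')$, component $j$ has coefficient $\alpha_j$. The $s$ active covariates and the new copy together satisfy (C1). By Lemmas 2 and 3, there is $c_1>0$ such that, for large $n$,

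$$P\{nh^2(f_{\theta_0,n},f'_{\theta_0,n})\le4c_1\ell_j(n)\}\le e^{-2c_1\ell_j(n)}.$$

If $k\notin\mathcal S(\theta)$, then $f_{\theta,n}$ is a function of the other columns. Given those columns, $f_{\theta_0,n}$ and $f'_{\theta_0,n}$ are i.i.d. Jensen's inequality and the triangle inequality give

$$P\{d(\theta)\le c_1\ell_j(n)\}^2\le e^{-2c_1\ell_j(n)}.$$

Take a union bound over $\theta$ and $k$, and apply Lemma 4 with $x=2c\ell_j(n)$ and $c$ small. □

We turn to the impossibility results. Let $R$ be a joint law whose density with respect to the product $R_0$ of its marginals is square integrable. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of this density, and let $\chi^2=\sum_{k\ge1}\lambda_k^2$. Let $L_m$ be the likelihood ratio of $R$ to $R_0$ for an unpaired sample of size $m$. The next lemma is due to Bai and Hsing (2005).

**Lemma 5** *If $\lambda_1<1$, then $E_0L_m^2\le\prod_{k\ge1}(1-\lambda_k^2)^{-1}\le\exp\{\chi^2/(1-\lambda_1^2)\}$. Under $R_0$, $L_m$ converges in law to a strictly positive limit.*

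*Proof* On general spaces, $E_0L_m^2$ is the coefficient of $z^m$ in $\prod_{k\ge0}(1-z\lambda_k^2)^{-1}$ (Jiao et al. 2025, Theorem 1). This gives the bound.

Let $T_m$ be the sequence of normalized sample sums of the left and right singular functions with $k\ge1$. Under $R_0$ and $R$, its finite-dimensional laws converge to those of independent standard normal pairs with correlations $0$ and $\lambda_k$, respectively. By Kakutani's theorem, the two limit laws have a positive likelihood ratio $L$, and $E_0L^2=\prod_{k\ge1}(1-\lambda_k^2)^{-1}$.

For bounded continuous $F$ depending on finitely many coordinates, expanding the square gives $\limsup_mE_0(L_m-F(T_m))^2\le E_0(L-F)^2$. The right side can be made arbitrarily small, so $L_m$ converges in law to $L$. □

Lemma 5 does not apply in the heavy tails, where $\chi^2$ can be infinite. There we use the next lemma, which shows that the random choice of component hides one family of counts behind another. Hiding shuffled observations behind a shared mixture component is the idea of the privacy blanket of Balle et al. (2019). Here the hiding and the hidden observations come from the same rows and may be arbitrarily dependent.

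**Lemma 6** *Let $(X_i,A_i,A_i')$, $i\le n$, be i.i.d., with $A_i,A_i'\in\{0,1,2,\dots\}$. Independently, let $\xi_i$ be i.i.d. Bernoulli$(t)$, where $0<t<1$. For $a\ge1$, put $u_a=P(A_1'=a)$ and $v_a=P(A_1=a)$, and assume $0<v_a\le1/2$. Define*

$$O=(X_i,A_i,\xi_i1\{A_i=0\})_{i\le n},\qquad N_a=\#\{i:A_i=a\},$$

$$S_a=\#\{i:A_i=a,\ \xi_i=1\}+\#\{i:A_i'=a,\ \xi_i=0\}.$$

*Given $O$, let the $S_a^*$ be independent with laws $Q_a=\mu_a+\mathrm{Bin}(N_a,t)$, where $\mu_a=\lfloor n(1-t)u_a\rfloor$. If $\varepsilon=\sum_{a\ge1}u_a/v_a\le1/2$, then the total variation distance between $(O,(S_a)_{a\ge1})$ and $(O,(S_a^*)_{a\ge1})$ is at most $C\varepsilon^{1/3}$, where $C$ depends only on $t$.*

*Proof* Relabel so that $v_1\ge v_2\ge\cdots$. It suffices to bound the distance for $(O,S_K,\dots,S_1)$ uniformly in $K$. We reveal the counts in this order. Let $h_a$ be the Hellinger distance between $Q_a$ and the conditional law of $S_a$ given $O,S_K,\dots,S_{a+1}$.

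Put $\zeta_a=P(A_1=a,\ A_1'\ge a)$. The ordering gives

$$\zeta_a\le\sum_{a'\ge a}u_{a'}\le\varepsilon v_a,\qquad \sum_a\frac{\zeta_a}{v_a}\le E\frac{1\{A_1'\ge1\}}{v_{A_1'}}=\varepsilon. \tag{6}$$

Fix $a$, and let $\mathcal M=\{i:A_i=a,\ A_i'<a\}$. Its size $M$ is $\mathrm{Bin}(n,\bar v)$, where $\bar v=v_a-\zeta_a\in[v_a/2,1/2]$.

Condition on all the triples and on the $\xi_i$ with $i\notin\mathcal M$. This determines $O$ and every $S_{a'}$ with $a'>a$. Under this conditioning,

$$S_a\sim I_1+I_2+\mathrm{Bin}(M,t),$$

where $I_1=\#\{i:A_i'=a,\ \xi_i=0\}$ and $I_2=\#\{i:A_i=a,\ A_i'\ge a,\ \xi_i=1\}$. On the other hand, $Q_a$ is the law of $\mu_a+I_2'+\mathrm{Bin}(M,t)$, with an independent $I_2'\sim\mathrm{Bin}(N_a-M,t)$.

The laws $\mathrm{Bin}(M,t)$ and $1+\mathrm{Bin}(M,t)$ have $\chi^2$-divergences $t/\{(1-t)(M+1)\}$ and $(1-t)/\{t(M+1)\}$ from $\mathrm{Bin}(M+1,t)$. By the triangle inequality, an integer shift $d$ moves $\mathrm{Bin}(M,t)$ by at most $Cd^2/(M+1)$ in $h^2$. Convexity therefore gives

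$$Eh_a^2\le CE\frac{(I_1-\mu_a+I_2-I_2')^2}{M+1}.$$

Given $\mathcal M$, the other rows are i.i.d. In particular, $I_1$ is $\mathrm{Bin}(n-M,(1-t)u_a/(1-\bar v))$, and $N_a-M$ has mean at most $2n\zeta_a$. The squared rounding error in $\mu_a$ is at most $nu_a$. So the conditional mean of the numerator is at most

$$C\{n(u_a+\zeta_a)+u_a^2(M-n\bar v)^2\}.$$

For a binomial variable, $E(M+1)^{-1}\le1/(n\bar v)$ and $E[(M-n\bar v)^2/(M+1)]\le2$. Hence $Eh_a^2\le C(u_a+\zeta_a)/v_a$, and (6) gives $E\sum_ah_a^2\le C\varepsilon$.

We finish with a stopping argument as in Kabanov et al. (1986). Draw each $S_a$ from its true conditional law as long as $h_K^2+\dots+h_a^2\le\tau$, and from $Q_a$ afterwards. The resulting law is within $C\varepsilon/\tau$ of the true one. Along every path, its conditional Hellinger affinities with the $Q_a$ have product at least $1-\tau$. By backward induction, its affinity with the law of $(O,S_K^*,\dots,S_1^*)$ is at least $1-\tau$, so the distance between them is at most $\sqrt{2\tau}$. Take $\tau=\varepsilon^{2/3}$. □

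*Proof of Theorem 1(ii)* The sum of $\alpha_jf_j$ over invisible $j$ is determined by $f$ and the visible part. So $P_n^\circ$ is common to $\theta$ and $\theta'$, and it is enough to prove that it is contiguous to $P_{\theta,n}$.

Let $t$ be the total weight of the visible components. We may assume $t<1$. Write $f_\theta(y|x)=tg_V(y|x)+(1-t)g_I(y|x)$ for the decomposition into visible and invisible mixtures, and put $f_I=Eg_I(\cdot|X)$. For an integer $L\ge1$, let $\mathcal H_L=\mathcal H\setminus(-L,L)$, and let $\mathcal B$ be the complementary interval. Let $e_0$ be the density proportional to $f_I1_{\mathcal B}$.

Define $P_n^L$ as the law of the unpaired data when every response that comes from $g_I$ and falls in $\mathcal B$ is replaced by an independent draw from $e_0$.

*Step 1: $P_n^L$ is contiguous to $P_{\theta,n}$.* Let $R$ be the law of $(X,Y)$ under $g_I$, conditioned on $Y\in\mathcal B$. Put $G_j(x)=\int_{\mathcal B}g_j(y|x)\,dy$, and define $G_I$ likewise. By Cauchy–Schwarz,

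$$1+\chi^2=\int_{\mathcal B}\frac{E[g_I(y|X)^2/G_I(X)]}{f_I(y)}\,dy\le\sum_{j=1}^J\int_{\mathcal B}\frac{E[g_j(y|X)^2/G_j(X)]}{f_j(y)}\,dy. \tag{7}$$

We check that the right side is finite. For any interval $I$ of length at least one that contains $y$,

$$\varphi_\gamma(y-z)\Big/\int_I\varphi_\gamma(u-z)\,du\le C(1+|y-z|). \tag{8}$$

To see this, integrate over the points of $I$ within $1/\{2(1+|y-z|)\}$ of $y$. So the integrands in (7) are locally bounded.

If (C1) holds and $\mathcal B$ is unbounded above, then all $Z_j$ are at most some $z_0\ge0$. For $y\ge z_0+1$,

$$g_j(y|x)/G_j(x)\le g_j(y|x)/g_j(z_0+1|x)\le\exp\{-(y-z_0-1)^2/(2\gamma_j^2)\},$$

which bounds the $j$th integrand. The lower tail is treated in the same way. Under (C2), $\mathcal B=\mathbb R$. The $j$th integrand is then a multiple of the ratio of two normal densities with variances $\operatorname{Var}Z_j+\gamma_j^2/2$ and $\operatorname{Var}Z_j+\gamma_j^2$, which is integrable.

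Moreover, $\lambda_1<1$. Otherwise a nonconstant function of $X$ would equal a function of $Y$ almost surely under $R$, which is impossible because $R$ is equivalent to $R_0$.

Both $P_{\theta,n}$ and $P_n^L$ arise by pooling an unpaired sample of binomial size $m$, from $R$ or $R_0$ respectively, with $n-m$ further pairs whose law is the same in both cases. Since $m\to\infty$ in probability, Lemma 5 and Le Cam's first lemma prove the claim.

If $\mathcal H=\emptyset$, then $P_n^L=P_n^\circ$ and we are done. Otherwise $t>0$, because $\sum_j\alpha_j(y)=1$.

*Step 2: reduction of the tails to counts.* Tile $\mathcal H_L$ by the intervals $I_q=[q,q+1]$ with integer $q$. We attach a mark $A'$ to a response drawn from $g_I(\cdot|X)$.

If the response falls in $\mathcal B$, set $A'=0$. Otherwise it comes from some component $j$ and equals $q+\tau$, with $\tau\in[0,1]$. Its density on $I_q$ is proportional to $\exp\{-\tau^2/(2\gamma_j^2)+D\tau\}$, where $D=(Z_j-q)/\gamma_j^2$.

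- If $D\ge0$, draw $m\sim\mathrm{Poisson}(D\tau)$ and set $A'=(j,q,+,m)$.
- If $D<0$, draw $m\sim\mathrm{Poisson}(|D|(1-\tau))$ and set $A'=(j,q,-,m)$.

The Poisson weights cancel the factor $e^{D\tau}$. Given $X$ and $A'=a\ne0$, the response therefore has a density $e_a$ on $I_q$ proportional to

$$e^{-\tau^2/(2\gamma_j^2)}\tau^m\qquad\text{or}\qquad e^{-\tau^2/(2\gamma_j^2)}(1-\tau)^m .$$

This density does not depend on $X$, and $e_a\le C(m+1)$.

The same densities can be extracted from $g_V$. For $a=(j,q,\pm,m)$, put

$$d_a(x)=c_0(m+1)^{-3}\,1\{|z_l(x)-q|\le1\text{ for some visible }l\}.$$

For a small $c_0$ that does not depend on $L$, we have $\sum_ad_a(x)e_a(y)\le g_V(y|x)/2$. A response from $g_V$ can thus be generated as follows. Draw a mark $A$ with $P(A=a|X)=d_a(X)$ for $a\ne0$. Sample from $e_a$ if $A=a\ne0$, and from a residual density depending on $X$ if $A=0$.

Enumerate the nonzero marks, and define $u_a,v_a$ as in Lemma 6. For large $L$, Lemma 1 gives $v_a\ge c(m+1)^{-3}f(q)$. The Poisson means above are at most $C(1+|Y-Z_j|)$. Using Lemma 1 again, with constants that do not depend on $L$,

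$$\varepsilon_L=\sum_a\frac{u_a}{v_a}\le C\sum_{j\text{ invisible}}\int_{\mathcal H_L}\frac{E[g_j(y|X)(1+|y-Z_j|)^3]}{f(y)}\,dy\le C\sum_{j\text{ invisible}}\int_{\mathcal H_L}\{\alpha_j(y)+e^{-cy^2}\}\,dy .$$

By the definition of invisibility, $\varepsilon_L\to0$ as $L\to\infty$.

*Step 3: comparison with $P_n^\circ$.* Give each row both marks. Let it use $g_V$ if $\xi_i=1$ and $g_I$ otherwise. Under $P_n^L$, the multiset $\mathcal Y$ is generated from $(O,(S_a))$ by taking one residual draw for each row with $A_i=0$ and $\xi_i=1$, taking $S_a$ draws from each $e_a$, and drawing the remaining responses from $e_0$.

The same mechanism generates $P_n^\circ$ if $A_i'$ is computed from an independent copy of $X_i$. This change affects neither $u_a$, $v_a$ nor the law of $O$, so the comparison law in Lemma 6 is the same in both cases. For large $L$, it follows that

$$\sup_n\|P_n^L-P_n^\circ\|_{\rm TV}\le C\varepsilon_L^{1/3}.$$

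Suppose that $P_{\theta,n}(E_n)\to0$. By Step 1, $P_n^L(E_n)\to0$, so $\limsup_nP_n^\circ(E_n)\le C\varepsilon_L^{1/3}$. Letting $L\to\infty$ proves contiguity. A test that was consistent along a subsequence would give both its acceptance and its rejection region vanishing $P_n^\circ$-probability along that subsequence, which is impossible. □

*Proof of Theorem 3* Let $\mathbb X$ consist of the covariates and the component labels of all rows, and let $Z$ denote the mean of a response given its covariates and label. We first show that the mutual information satisfies

$$I(\mathbb X;\mathcal Y)\le C\ell^+(n). \tag{9}$$

Fix a large $L$ and use the cells $\mathcal B$ and $I_q$ of the preceding proof. Let $\mathcal C$ record the cell of each response, and let $S$ be the vector of cell counts. Given $S$, the multiset $\mathcal Y$ is independent of $\mathcal C$. Therefore

$$I(\mathbb X;\mathcal Y)\le I(\mathbb X;S)+I(\mathbb X;\mathcal Y\mid\mathcal C).$$

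Given $\mathcal C$, the cells contain independent unpaired samples. By Jensen's inequality and Lemma 5, a nonempty cell contributes at most $\chi^2/(1-\lambda_1^2)$ to the last term, computed for the law conditioned on that cell. For $\mathcal B$ this is finite, by the bound on the right side of (7) and the argument of Step 1.

For $I_q$, (8) and Lemma 1 give $1+\chi^2\le CE[1+|Y-Z|\mid Y\in I_q]\le C$. Lemma 1 also gives $P(|Z-q|\le1\mid Y\in I_q)\ge c$. When $|Z-q|\le1$, the conditional density of $Y$ in the cell is at least $c$ times its marginal density in the cell. So every function of $Y$ retains a fixed fraction of its variance after conditioning on the covariates and label, and $1-\lambda_1^2\ge c$. Hence

$$I(\mathbb X;\mathcal Y\mid\mathcal C)\le C+C\sum_qw_n(q).$$

To bound $I(\mathbb X;S)$, it suffices to consider any finite set of the counts $S_q$, since all of them together determine the count in $\mathcal B$. Reveal these counts from the outside in. Each term of the chain rule is at most the entropy of $S_q$ minus its conditional entropy given $\mathbb X$ and the earlier counts.

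If $nf(q)<1$, the entropy of $S_q$ is at most that of a geometric variable with the same mean, and so at most $Cw_n(q)\log\{e/w_n(q)\}$.

If $nf(q)\ge1$, the entropy is at most $\frac12\log\{nf(q)\}+C$, because $\operatorname{Var}S_q\le Cnf(q)$. To bound the conditional entropy from below, join $I_q$ to the adjacent unit interval nearer the origin. Condition further on the set of rows whose responses fall in this union, and on all other responses. Then $S_q$ is a sum of independent Bernoulli variables.

Those with $|Z-q|\le1$ have parameters in $[c,1-c]$, and their number $M$ is binomial with mean at least $cnf(q)$. The largest conditional point probability of $S_q$ is thus at most $C(M+1)^{-1/2}$. The conditional entropy is at least

$$\tfrac12E\log(M+1)-C\ge-\tfrac12\log E(M+1)^{-1}-C\ge\tfrac12\log\{nf(q)\}-C .$$

So such a cell contributes at most $C$. Summing over $q$ and using Lemma 1(b) proves (9).

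Let $Q_n$ be the law under which the covariates and responses are independent with their true marginals. It is the same for all relabelings. By (9), each of their laws has Kullback–Leibler divergence at most $C\ell^+(n)$ from $Q_n$. Under $Q_n$, a set of at most $s$ selected covariates contains an independent uniform index with probability at most $s/p$. If $\bar P$ is the probability in the theorem, the data processing inequality gives $\bar P\log(p/s)-\log2\le C\ell^+(n)$. Since $\ell^+(n)\ge1$, the theorem follows. □

## References

Azadkia, M., Balabdaoui, F. (2024). Linear regression with unmatched data: A deconvolution perspective. *Journal of Machine Learning Research*, *25*(197), 1–55.

Bai, Z., Hsing, T. (2005). The broken sample problem. *Probability Theory and Related Fields*, *131*, 528–552.

Balabdaoui, F., Slawski, M., Steffani, J. (2025). Identifiability in unlinked linear regression: Some results and open problems. arXiv:2507.14986.

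Balle, B., Bell, J., Gascón, A., Nissim, K. (2019). The privacy blanket of the shuffle model. In *Advances in Cryptology, CRYPTO 2019* (pp. 638–667). Cham: Springer.

Baraud, Y., Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics*, *46*, 3767–3804.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford: Oxford University Press.

DeGroot, M. H., Feder, P. I., Goel, P. K. (1971). Matchmaking. *Annals of Mathematical Statistics*, *42*, 578–593.

Gong, S., Wu, Y., Xu, J. (2026). The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186.

Jiao, S., Wu, Y., Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619.

Kabanov, Yu. M., Liptser, R. Sh., Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, *71*, 19–35.

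Tang, Q., Karunamuni, R. J. (2018). Robust variable selection for finite mixture regression models. *Annals of the Institute of Statistical Mathematics*, *70*, 489–521.
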